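# A SHORT PROOF OF THE BONNANS–CASAS OPTIMALITY CONDITIONS FOR A STATE-CONSTRAINED CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

J.F. Bonnans and E. Casas obtained, under a qualification hypothesis, Lagrange multipliers for a convex quadratic control problem of the Neumann heat equation in dimension 2 or 3. The final state is required to be non-negative and may be unbounded. We give a short proof of their theorem, assuming only that some control in the constraint set has a final state bounded below by a positive constant. Their hypothesis implies this one. The algebraic Hahn–Banach theorem, applied to an explicit functional, gives one inequality, and the theorem follows from it by three substitutions. A formula for the adjoint state then yields their integral form of the conditions, using only the $L^2$ theory and the maximum principle. For a positive control cost, we also recover the regularity of the optimal control under a constant lower bound or a bound on its $L^2$ norm.

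## 1. INTRODUCTION.

Let $K$ be a convex set of controls, $J$ a smooth convex cost, and $S$ a linear mapping whose values are functions on a domain $\Omega$. Consider the problem

$$\min J(u),\qquad u\in K,\quad Su\ge 0\ \text{ a.e. on }\Omega. \tag{1.1}$$

When the functions $Su$ can be unbounded, the positive cone of the natural state space usually has no interior point, and the classical multiplier rule does not apply.

J.F. Bonnans and E. Casas [2] overcame this difficulty for a parabolic problem. Given a solution $\bar u$, they introduce an auxiliary problem on a Banach space of perturbations $v$ with $Sv$ bounded. They apply to it the sum and chain rules for subdifferentials (I. Ekeland, R. Temam [4]), which supply the multiplier. This gives their main result, [2, Theorem 3.1]. Its integral form, [2, Theorem 3.2], also uses the maximal $L^\beta$ regularity of the heat equation and a trace theorem in Besov spaces. More recently, A. Schiela [10] obtained measure multipliers for states of low regularity under a density condition.

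The subdifferential rules can be replaced by the textbook separation argument (D.G. Luenberger [6, ch. 8]). One must then find an interior point in a product space, separate two convex sets, exclude a vertical hyperplane and normalize.

The proof below needs neither these steps nor the auxiliary problem. It rests on the observation that $z+Su\ge0$ is a meaningful condition on a bounded function $z$, whether or not $Su$ is bounded. We can therefore keep all of $K$ and look for a linear form $\bar\mu$ on $L^\infty(\Omega)$ such that

$$\langle\bar\mu,z\rangle\le J'(\bar u)(u-\bar u)\quad\text{whenever } u\in K,\ z+Su\ge0. \tag{1.2}$$

The construction of $\bar\mu$ uses no topology. Its continuity, the complementarity condition and the variational inequality are three special cases of (1.2).

The tool that produces $\bar\mu$ is classical: a sublinear functional defined by an infimum over a convex set and a positive scale factor. It is borrowed from proofs of the theorem of S. Mazur and W. Orlicz [7] (see V. Pták [9]) and from the Hahn–Banach–Lagrange theorem of S. Simons [11], who applies it to multiplier theory. We use the idea, but none of these theorems. The contribution of this note is the reduction of the theorem of [2] to (1.2), together with shorter proofs of its consequences.

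## 2. THE CONTROL PROBLEM.

Let $\Omega\subset\mathbb R^n$ be bounded and open, with $C^\infty$ boundary $\Gamma$. As in [2, §3], $n=2$ or $3$. For $T>0$, put $Q=\Omega\times\,]0,T[$ and $\Sigma=\Gamma\times\,]0,T[$. Given $u\in L^2(Q)$, the equation

$$\frac{\partial y}{\partial t}-\Delta y=u\ \text{ in }Q,\qquad \frac{\partial y}{\partial n}=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=0 \tag{2.1}$$

has a unique solution $y_u\in H^{2,1}(Q)$, depending continuously on $u$ (J.L. Lions, E. Magenes [5]). We write $Su=y_u(\cdot,T)$. Fix $N\ge0$, $y_d\in L^2(\Omega)$ and a non-empty closed convex set $K\subset L^2(Q)$. Throughout, $\bar u$ is a solution of

$$\min J(u)=\frac N2\int_Q u^2+\frac12\int_\Omega (Su-y_d)^2,\qquad u\in K,\quad Su\ge0. \tag{2.2}$$

Inequalities between functions hold almost everywhere, and $\|\cdot\|_r$ is the $L^r$ norm.

Let $E(t)$ be the Neumann heat semigroup on $L^2(\Omega)$. We use the following textbook facts.

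**(a)** $E(t)$ is self-adjoint, preserves positivity and fixes the constants (E.M. Ouhabaz [8, ch. 4]). Duhamel's formula reads

$$Su=\int_0^T E(T-t)u(t)\,dt. \tag{2.3}$$

**(b)** For $f\in L^2(\Omega)$, the function $E(\cdot)f$ belongs to $L^2(0,T;H^1(\Omega))$ and is $C^\infty$ on $\bar\Omega\times\,]0,T]$. The map $E$ is continuous from $]0,T]$ into $\mathcal L(L^2,H^2)$, and $\|E(t)f\|_2+t\|E(t)f\|_{H^2}\le C\|f\|_2$ on this interval. These facts follow from the spectral theorem and elliptic $L^2$ regularity (H. Brezis [3, ch. 7 and 9]).

**(c)** $H^2(\Omega)\subset C(\bar\Omega)$, with $\|f\|_\infty\le C\|f\|_2^{1-n/4}\|f\|_{H^2}^{n/4}$ (R.A. Adams, J.J.F. Fournier [1, ch. 4 and 5]).

**(d)** (Hahn–Banach.) A real-valued, subadditive and positively homogeneous function on a real vector space dominates some linear form [3, Theorem 1.1].

Define

$$\bar q(t)=E(T-t)(S\bar u-y_d),\qquad \ell(u)=\int_Q(N\bar u+\bar q)(u-\bar u). \tag{2.4}$$

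The function $\ell$ is affine, $\ell(\bar u)=0$, and $\ell(u)=J'(\bar u)(u-\bar u)$ by (a). The feasible set of (2.2) is convex, so differentiating $J$ along the segment from $\bar u$ to $u$ gives

$$u\in K,\ \ Su\ge0\quad\Longrightarrow\quad \ell(u)\ge0. \tag{2.5}$$

## 3. THE OPTIMALITY CONDITIONS.

The statements of [2] involve the sets

$$Z=L^\infty(\Omega),\qquad Z_{\bar u}=\{z\in Z;\ z+S\bar u\ge0\},\qquad U=\{u\in L^2(Q);\ Su\in Z\},$$

$$Y=\Big\{y\in H^{2,1}(Q);\ y(\cdot,0)=0,\ \frac{\partial y}{\partial n}=0\text{ on }\Sigma,\ y(\cdot,T)\in Z\Big\}.$$

The space $U$ carries the graph norm $\|u\|_2+\|Su\|_\infty$. We write $\beta'=\beta/(\beta-1)$. The following estimate is needed only for Theorem 3.2.

**Lemma 3.1:** *Let $(n+2)/2<\beta<\infty$. There is $k\in L^{\beta'}(0,T)$ such that*

$$\|E(t)f\|_\infty\le k(t)\|f\|_\beta,\qquad f\in L^\beta(\Omega),\quad 0<t\le T. \tag{3.1}$$

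**Proof:** By (b) and (c), $\|E(t)g\|_\infty\le Ct^{-n/4}\|g\|_2$. Let $\|f\|_\beta=1$ and $a>0$. Since $\beta>2$, we have $|f|\le a+a^{1-\beta/2}|f|^{\beta/2}$, and $|f|^{\beta/2}$ has norm 1 in $L^2(\Omega)$. Hence, by (a),

$$\|E(t)f\|_\infty\le a+Ca^{1-\beta/2}t^{-n/4}.$$

The choice $a=t^{-n/(2\beta)}$ gives (3.1) with $k(t)=(1+C)t^{-n/(2\beta)}$. This function is in $L^{\beta'}(0,T)$ because $n<2(\beta-1)$. □

We now state the main theorem. Relations (3.3)–(3.6) are the conclusions of [2, Theorem 3.1], with the same numbers.

**Theorem 3.1:** *Assume that*

$$Su_0\ge\delta\quad\text{for some }u_0\in K\text{ and some constant }\delta>0. \tag{3.2}$$

*Then there are $\bar q\in L^2(0,T;H^1(\Omega))$, $\bar p\in U'$ and $\bar\mu\in Z'$ satisfying*

$$-\frac{\partial\bar q}{\partial t}-\Delta\bar q=0\ \text{ in }Q,\qquad\frac{\partial\bar q}{\partial n}=0\ \text{ on }\Sigma,\qquad\bar q(\cdot,T)=S\bar u-y_d, \tag{3.3}$$

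$$\langle\bar\mu,z\rangle\le0,\qquad\forall z\in Z_{\bar u}, \tag{3.4}$$

$$\Big\langle\bar p,\frac{\partial y}{\partial t}-\Delta y\Big\rangle=\langle\bar\mu,y(\cdot,T)\rangle,\qquad\forall y\in Y, \tag{3.5}$$

$$\int_Q(N\bar u+\bar q)(v-\bar u)+\langle\bar p,v-\bar u\rangle\ge0,\qquad\forall v\in K\text{ with }v-\bar u\in U. \tag{3.6}$$

**Remark 3.1:** The hypothesis of [2] is that $Sv_0$ is interior to $Z_{\bar u}$ in $Z$, for some $v_0\in(K-\bar u)\cap U$. In that case $Sv_0-\delta\in Z_{\bar u}$ for a small $\delta>0$, which is (3.2) with $u_0=\bar u+v_0$. So Theorem 3.1 contains the theorem of [2]. Condition (3.2) does not involve the unknown $\bar u$.

**Proof of Theorem 3.1:** For $z\in Z$, set

$$\Phi(z)=\inf\{\,s\,\ell(u);\ \ s>0,\ u\in K,\ z+s\,Su\ge0\,\}.$$

Call such an $(s,u)$ a *pair for $z$*, and $s\ell(u)$ its *cost*. By (3.2), every $z$ has a pair, namely $(s,u_0)$ with $s$ large.

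If $(s_1,u_1)$ and $(s_2,u_2)$ are pairs for $z_1$ and $z_2$, then

$$\Big(s_1+s_2,\ \frac{s_1u_1+s_2u_2}{s_1+s_2}\Big)$$

is a pair for $z_1+z_2$, whose cost is the sum of the two costs. By (2.5), pairs for $0$ have non-negative cost. Adding a fixed pair for $-z$ therefore shows that the costs of the pairs for $z$ are bounded below. So $\Phi$ is real-valued and subadditive. Rescaling $s$ shows that it is positively homogeneous.

By (d), there is a linear form $\bar\mu\le\Phi$ on $Z$. Taking $s=1$, we obtain

$$\langle\bar\mu,z\rangle\le\ell(u)\qquad\text{whenever } z\in Z,\ u\in K,\ z+Su\ge0. \tag{3.7}$$

Define $\bar q$ by (2.4) and $\bar p$ by $\langle\bar p,w\rangle=\langle\bar\mu,Sw\rangle$ for $w\in U$. Relations (3.3) and (3.5) restate these definitions. We finish with three substitutions in (3.7).

1. Take $u=u_0$. Then $\langle\bar\mu,z\rangle\le\ell(u_0)$ whenever $\|z\|_\infty\le\delta$. Hence $\bar\mu\in Z'$, and so $\bar p\in U'$.
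2. Take $u=\bar u$. This gives (3.4).
3. Take $u=v$ and $z=-S(v-\bar u)$, for which $z+Sv=S\bar u\ge0$. This gives (3.6). □

**Remark 3.2:** Some non-constructive step such as (d) is unavoidable. Let $\varphi\ge0$ be smooth, equal to 1 near $\Gamma$, and zero at exactly one point. The control $u_\varphi=(\varphi-t\Delta\varphi)/T$ satisfies $Su_\varphi=\varphi$. Take $N=0$, $y_d=\varphi-1$ and $K=\{u_\varphi+c;\ c\in[-1,1]\}$. Then $\bar u=u_\varphi$, and the hypothesis of [2] holds with $v_0=1$.

Relations (3.4)–(3.6) force $\bar\mu\le0$, $\langle\bar\mu,\varphi\rangle=0$ and $\langle\bar\mu,1\rangle=-|\Omega|$. No function in $L^1(\Omega)$ has these properties. The existence of an element of $(L^\infty)'$ outside $L^1$ cannot be proved with only the axiom of dependent choices (M. Väth [12]).

We turn to the integral form of the conditions, which is [2, Theorem 3.2]. Let $Y_\beta$ be the space of functions $y$ such that $y$, $\partial y/\partial t$, $\nabla y$ and $\nabla^2y$ are in $L^\beta(Q)$, with $y(\cdot,0)=0$ and $\partial y/\partial n=0$ on $\Sigma$.

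**Theorem 3.2:** *Let $\bar q$, $\bar p\in U'$ and $\bar\mu\in Z'$ be any solution of (3.3)–(3.6), and let $\bar\mu_0$ be the measure on $\bar\Omega$ that represents $\bar\mu$ on $C(\bar\Omega)$. There is a function $\bar p_0\in C^\infty(\bar\Omega\times[0,T[)$ with the following properties for every $\beta>(n+2)/2$. It belongs to $L^{\beta'}(Q)$, it represents $\bar p$ on $L^\beta(Q)\subset U$, and*

$$\int_{\bar\Omega}z\,d\bar\mu_0\le0,\qquad\forall z\in Z_{\bar u}\cap C(\bar\Omega), \tag{3.8}$$

$$\int_Q\bar p_0\Big(\frac{\partial y}{\partial t}-\Delta y\Big)=\int_{\bar\Omega}y(\cdot,T)\,d\bar\mu_0,\qquad\forall y\in Y_\beta, \tag{3.9}$$

$$\int_Q(N\bar u+\bar q+\bar p_0)(v-\bar u)\ge0,\qquad\forall v\in K\text{ with }v-\bar u\in L^\beta(Q). \tag{3.10}$$

**Proof:** As $Q$ is bounded, it suffices to treat finite $\beta$. For $t<T$, the operator $E(T-t)$ is bounded from $L^2(\Omega)$ into $C(\bar\Omega)$. We may thus define $\bar p_0(t)\in L^2(\Omega)$, independently of $\beta$, by

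$$\int_\Omega\bar p_0(t)f=\langle\bar\mu,E(T-t)f\rangle,\qquad\forall f\in L^2(\Omega).$$

Self-adjointness and the semigroup law give $\bar p_0(t)=E(\tau-t)\bar p_0(\tau)$ for $t<\tau<T$. By (b), $\bar p_0$ is smooth on $\bar\Omega\times[0,T[$. By (3.1) and duality, $\|\bar p_0(t)\|_{\beta'}\le\|\bar\mu\|\,k(T-t)$, so $\bar p_0\in L^{\beta'}(Q)$.

Let $w\in L^\beta(Q)$. By (3.1) and Hölder's inequality, the integral (2.3) for $Sw$ converges as a Bochner integral in $C(\bar\Omega)$. Hence $Sw\in C(\bar\Omega)$ and $w\in U$. Using (3.5) with $y=y_w$, and passing $\bar\mu$ under the integral, we get

$$\langle\bar p,w\rangle=\langle\bar\mu,Sw\rangle=\int_0^T\langle\bar\mu,E(T-t)w(t)\rangle\,dt=\int_Q\bar p_0\,w.$$

Every $y\in Y_\beta$ equals $y_w$ for $w=\partial y/\partial t-\Delta y\in L^\beta(Q)$, so this proves (3.9). Relations (3.8) and (3.10) are now special cases of (3.4) and (3.6). □

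The last two sections recover the applications made in [2]. A constant control $c$ has final state $cT$, so **(3.2) holds whenever $K$ contains a positive constant**. This is the case in both sections, and Theorems 3.1 and 3.2 apply. We write

$$h=N\bar u+\bar q+\bar p_0\in L^1(Q),$$

and recall that $\bar q+\bar p_0$ is smooth on $\bar\Omega\times[0,T[$.

## 4. THE CASE OF A LOWER BOUND ON THE CONTROL.

For some $\alpha\in\mathbb R$, let

$$K=\{u\in L^2(Q);\ u\ge\alpha\}. \tag{4.1}$$

**Theorem 4.1:** *Under (4.1), we have $h\ge0$ and $h\,(\bar u-\alpha)=0$. If $N>0$, then*

$$\bar u=\max\big(\alpha,\,-(\bar q+\bar p_0)/N\big), \tag{4.2}$$

*and $\bar u$ is Lipschitz on $\bar\Omega\times[0,T-\varepsilon]$ for $0<\varepsilon<T$. In particular it is continuous and of class $H^1$ there.*

**Proof:** In (3.10), take $v=\bar u+1_A$ for an arbitrary measurable $A\subset Q$. This gives $h\ge0$. Next take $v=\bar u-\min(1,\bar u-\alpha)$. This gives $\int_Qh\min(1,\bar u-\alpha)\le0$, so the non-negative integrand vanishes.

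For $N>0$, these relations and $\bar u\ge\alpha$ amount to (4.2). Finally, the maximum of two Lipschitz functions is Lipschitz. □

## 5. THE CASE OF A BOUND ON THE $L^2(Q)$ NORM OF THE CONTROL.

Now let

$$K=\{u\in L^2(Q);\ \|u\|_2\le1\}. \tag{5.1}$$

**Theorem 5.1:** *Under (5.1), we have $\bar p_0\in L^2(Q)$. If $N>0$, then $\bar u\in C^\infty(\bar\Omega\times[0,T[)$.*

**Proof:** The set $D=\bar u+L^\infty(Q)$ is dense in $L^2(Q)$, so it contains some $v_1$ with $\|v_1\|_2\le1/2$. For bounded $w$ with $\|w\|_2\le1/2$, relation (3.10) with $v=v_1-w$ gives

$$\int_Qhw\le\int_Qh\,(v_1-\bar u).$$

The right-hand side is finite and independent of $w$. Hence $h\in L^2(Q)$, and so $\bar p_0\in L^2(Q)$.

Since $K$ is the closure of its interior, $D\cap K$ is dense in $K$. Thus (3.10) extends to every $v\in K$, which gives $-\int_Qh\bar u\ge\|h\|_2$. By the equality case of the Cauchy–Schwarz inequality, $h=-\|h\|_2\,\bar u$. For $N>0$ we conclude that

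$$\bar u=-\frac{\bar q+\bar p_0}{N+\|h\|_2},$$

which is smooth on $\bar\Omega\times[0,T[$. □
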